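# Learning Near-Efficient Equilibria in Large Responsive Anonymous Games with Deviant Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completely uncoupled rules, in which an agent reacts only to his own actions and payoffs, are known to select efficient equilibria when noise vanishes and everyone complies. We ask whether selection survives in a large population with a fixed noise level and some agents who behave arbitrarily. We consider anonymous games with a fixed number of actions and heterogeneous Lipschitz payoffs that are *responsive*: one action's payoff is an increasing function of a common index, which moves at a definite rate when agents switch to a second action. We construct a rule, independent of the population size $n$, under which play is at an approximately welfare-maximizing approximate equilibrium most of the time when $n$ is large. Agents observe their own payoffs exactly, start in arbitrary states, and share no clock. The rule tolerates a small constant noise rate and any $f\le cn$ colluding deviants, for a small constant $c$. Its waiting time is $O(1+f/\sqrt n)$ if the deviants move simultaneously with the others, and $\exp O(1+f^2/n)$ if they move last. Among completely uncoupled rules without a common clock, the first bound is optimal up to the square root of a logarithm, and the second up to the constant in the exponent.

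JEL: C72, C73

## 1. Equilibrium selection in large and unreliable populations

Payoff-based learning is meant for systems with very many agents, such as road traffic and communication networks. In such systems somebody is always making a mistake, and some agents do not follow the prescribed rule at all. They may be defective, self-interested, or hostile.

Pradelski and Young (2012) showed that agents who see only their own payoffs can select a welfare-maximizing pure Nash equilibrium in any interdependent game that has a pure equilibrium. Their theorem fixes the game and lets the experimentation rate vanish. They ask whether selection can be fast at intermediate noise levels, at least in some classes of games.

Their mechanism raises a second question. It works because one discontent agent can unsettle everybody, and a deviant can exploit the same sensitivity. Must a population that is sensitive enough to abandon a bad equilibrium also be too sensitive to keep a good one?

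We answer both questions for responsive anonymous games, defined in section 2. The class includes route choice between an origin and a destination, technology adoption, and aggregative games with monotone externalities. Every agent may have different preferences, and no potential function or convergence property of best replies is assumed.

We construct one completely uncoupled rule, with memory and noise level independent of $n$. From any initial state, and in most periods, it leads nearly everyone to an approximate best reply, with welfare nearly as high as in the best Nash equilibrium. This remains true when a small positive fraction of the agents collude against the rest. Deviants can delay selection, and we determine by how much.

| The $f$ deviants move | Waiting time of the rule | Lower bound for every rule |
|---|---|---|
| with the others | $O(1+f/\sqrt n)$ | $\Omega\big(f/\sqrt{n\ln(2+f/\sqrt n)}\big)$ |
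| after the others | $O(e^{Cf^2/n})$ | $\frac14e^{(f-4)^2/2n}$ |

Waiting times are worst cases over games and initial states, so agents cannot rely on a common clock. In either row, *selection in bounded time is possible exactly when $f=O(\sqrt n)$.*

The reason is that a large population can learn about a distant equilibrium only by moving there together. Its members therefore need a common event from which to count time. Their independent mistakes produce aggregate fluctuations of order $\sqrt n$, which supply such events unless the deviants are numerous enough to override them. Once in step, the agents produce their own timing signal, of order $n$, which a small minority cannot override.

Our class of games is narrower than that of Pradelski and Young, and our notion of equilibrium is approximate. We use a new rule, and we do not determine how theirs behaves at fixed noise.

## 2. The learning model

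There are $n$ players with the common action set $\{1,\dots,m\}$, where $m\ge2$. Let $\Delta$ be the set of distributions on the actions, with vertices $e_1,\dots,e_m$, and let $\|\cdot\|$ be the $\ell_1$ norm. A profile $a$ has empirical distribution $x(a)\in\Delta$. Player $i$ receives and observes $u_i(a_i,x(a))\in[0,1]$. Each $u_i(b,\cdot)$ is $L$-Lipschitz on $\Delta$, where $L\ge1$.

**Responsiveness.** Let $0<\eta\le1$. The game is *$\eta$-responsive* if there are a 1-Lipschitz function $h:\Delta\to\mathbb R$ and a sign $\omega\in\{-1,1\}$ such that

i) for every $i$, $u_i(1,x)=g_i(h(x))$ for some strictly increasing $g_i$;

ii) $\omega\,[h(x+y(e_2-e_1))-h(x)]\ge\eta y$ whenever $y>0$ and both points lie in $\Delta$.

Thus the players agree on when conditions are better for a user of action 1, and switches from action 1 to action 2 affect those conditions. Nothing beyond Lipschitz continuity is required of the other payoffs. The players do not know $h$, $\omega$, $n$, or any payoff function.

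We first describe the rule informally. A *discontent* player uses action 1 and looks for a signal in his payoffs. When one appears, most players become *hopeful*. They try out a list of aggregate outcomes together, compare them, and then stay *content* at the best one for a long time. A few become *watchful* instead. Each of these switches to action 2 once, at an appointed time. Their switches first prevent false signals and then produce the next signal. If there has been no signal for a long time, a payoff that stands above its neighbors prompts the players to produce one.

The parameters $\theta,\beta,\gamma,\ell,R,P$ and the finite sets $X,\Pi$ below are chosen in section 6.

**Signals and sparks.** In a sequence of numbers indexed by time, the *step at $r$* is the change from $r-1$ to $r$.

- There is a *signal at $t$* if the steps at $t-R,\dots,t-1$ all have the same strict sign, called its *direction*, and the step at $t$ has the opposite sign.
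- There is a *peak at $r$* if the term at $r$ strictly exceeds every other term within $P$ periods of it.
- There is a *spark at $t$* if there is a peak at $t-P$ and no signal at any of $t-P,\dots,t$.

A player's *record* lists the payoffs from his current unbroken run of action 1, up to the latest $2P+1$. He *notices* a signal or spark at $t$ if he is discontent or watchful in period $t$ and his record at the end of that period contains the whole pattern.

**Timetable.** Let $w_1,\dots,w_{P-R-2}$ alternate between 0 and 1, and put

$$w_{P-R-2+k}=k\quad(1\le k\le R+1),\qquad w_P=0,\qquad \kappa=\gamma\Big/\sum_jw_j .$$

**Scores.** Let $\Lambda=2L$ and $Z=1+2\Lambda$. For a payoff vector $u\in[0,1]^m$, a distribution $x$, and vectors $p,v\in[-\Lambda,\Lambda]^m$, define

$$\sigma(b;u,p)=\frac{e^{\beta(u_b+p_b)}}{\sum_{b'}e^{\beta(u_{b'}+p_{b'})}},\qquad \psi(b;u)=u_b-(1-\theta)\max_{b'}u_{b'},$$

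$$z(u,x,p,v)=\sum_b\sigma(b;u,p)\,[\psi(b;u)+v_b]-v\cdot x\ \in[-Z,Z].\tag{1}$$

Note that $\psi$ equals $\theta$ times the payoff minus $1-\theta$ times the gain from deviating. Let $X$ be a finite set of full-support distributions and $\Pi$ a finite subset of $[-\Lambda,\Lambda]^m$. A *ballot* is a triple $(x,p,v)\in X\times\Pi\times\{-\Lambda,\Lambda\}^m$. Let $B$ be the number of ballots and $S=\ell|X|+B$. All finite lists have a fixed order.

**Discontent.** The player uses action 1.

**Watchful.** The player uses action 1 until his appointment. In that period he uses action 2, and he then becomes discontent.

A player who notices a signal or spark at $t$ cancels any appointment and reacts as follows.

- After a signal, he becomes discontent with probability $\gamma$ and hopeful with probability $1-2\gamma$. With probability $\kappa w_j$ he becomes watchful with appointment $t+j$, for $1\le j\le P$.
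- After a spark, he becomes watchful with appointment $t+k$ with probability $\kappa k$, for $1\le k\le R+1$. Otherwise he becomes discontent.

**Hopeful.** This mood occupies periods $t+1,\dots,t+S$ after a signal at $t$. The player remembers the signal's direction $d$.

- At the outset he draws $\ell$ independent actions from each $x\in X$. He plays these blocks in order. Let $\hat u(x)_b$ be his last payoff from action $b$ in block $x$, or 0 if he did not use $b$ there.
- He then spends one period on each ballot $(x,p,v)$. He uses action 2 with probability
$$\frac{\gamma}{2ZB}\,\big[z(\hat u(x),x,p,v)+Z\big],\tag{2}$$
and action 1 otherwise.
- If he used action 2 in any ballot, he becomes discontent after the last ballot. Otherwise he finds the first $(x,p)$ that maximizes the minimum over $v$ of $d$ times his payoff in ballot $(x,p,v)$. He draws a benchmark action from $\sigma(\cdot\,;\hat u(x),p)$ and becomes content.

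**Content.** The player uses his benchmark action through period $t+P-R-2$, and then becomes discontent.

**Noise.** In every period, independently with probability $\varepsilon$, a player *experiments* instead of following these instructions. He uses a uniformly random action and ends the period discontent with an empty record.

All dates are kept by private countdowns of length at most $P$. A player therefore stores a bounded number of payoffs and counters. Their initial values are arbitrary within their ranges, and the initial record may be false. We call this rule *concerted trial and error learning*.

## 3. Discussion

The names of the moods come from Young (2009). The use of log-linear probabilities to trade welfare against stability follows Pradelski and Young (2012), and log-linear choice goes back to Blume (1993). Estimating payoffs over a block of periods appears in Foster and Young (2006), where the blocks are synchronized by assumption. Babichenko (2012) uses changes in payoffs to pass information between players. Enumerating candidate aggregates and solving an assignment problem for each is the approach of Cummings, Kearns, Roth and Wu (2015), who have a mediator perform it.

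Fast learning in large populations is known in more special settings. Kreindler and Young (2013) obtain bounded waiting times at intermediate noise in $2\times2$ coordination games, where the risk-dominant equilibrium is selected. Shah and Shin (2010) and Maddux et al. (2024) bound the time needed to approach the maximum of a potential, which need not measure welfare. Kash, Friedman and Halpern (2011) give a noise-tolerant payoff-based rule for anonymous games in which best replies converge, without selecting among equilibria by welfare. Gaveau, Le Martret and Assaad (2017) estimate the speed of trial and error learning through approximating Markov chains.

On the side of welfare, Marden, Young and Pao (2014) select optimal profiles in the small-noise limit, and Kiremitci and Sayin (2026) select optimal equilibria using a communication network. Shah and Marden (2026) study a single deviant. They prove that no completely uncoupled rule both maximizes welfare and removes every incentive to deviate in all interdependent games. We make no claim about incentives, and instead limit the damage that deviants can do. We know of no earlier completely uncoupled rule that selects efficient equilibria in the presence of a positive fraction of deviants.

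Recovery from arbitrary states is called self-stabilization in distributed computing (Dijkstra, 1974). Dolev and Welch (2004) use lucky coin tosses to synchronize clocks despite faulty processors. The importance of $\sqrt n$ faults goes back to Ben-Or (1983), and a bound of the same form as our first lower bound holds for randomized consensus (Bar-Joseph and Ben-Or, 1998). Those processors exchange messages, whereas our players observe only values of unknown payoff functions.

## 4. Statement of the main results

**Efficiency.** The *welfare* of a profile is $W(a)=\frac1n\sum_iu_i(a_i,x(a))$. Let $W^*$ be the highest expected welfare in any pure or mixed Nash equilibrium of the $n$-player game. A profile is a *$\delta$-efficient equilibrium* if $W(a)\ge W^*-\delta$ and at most $\delta n$ players can gain more than $\delta$ by a unilateral deviation.

**Deviants.** A fixed set of at most $f$ players act jointly and arbitrarily. They know the game and the entire past, including everyone's internal state. *Simultaneous* deviants choose before the current period's coins are tossed. *Late* deviants first see the current actions of the others. The remaining players are *compliant*.

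**Rules.** A *completely uncoupled rule* draws a player's action from his internal state, and his next state from his state, action and payoff. Players randomize independently. The state space is unrestricted and may contain a clock, but the initial state is arbitrary.

**Waiting time.** Fix $n,m,L,\eta,\delta,f$ and the type of deviant. The *waiting time* is the least integer $T\ge1$ such that, for every $t\ge T$, the expected fraction of periods $1,\dots,t$ spent in $\delta$-efficient equilibria is at least $1-\delta$. This must hold for every $\eta$-responsive game, all initial states, and every choice and strategy of the deviants.

**Theorem 1.** *Fix $m,L,\eta$ and $\delta\in(0,1)$. There are parameters for concerted trial and error learning, and $\varepsilon_0>0$, with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $c,C,n_0>0$ such that, for all $n\ge n_0$ and $f\le cn$, the waiting time is at most*

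*i) $C(1+f/\sqrt n)$ against simultaneous deviants;*

*ii) $C\exp(Cf^2/n)$ against late deviants.*

**Theorem 2.** *Fix $m,L,\eta$, and let $\delta\le1/10$, $4\le f\le n/8$ and $\varphi=f/\sqrt n$. For any completely uncoupled rules, even ones that depend on $n$, $f$ and the player's name, the waiting time is at least*

*i) $\varphi\big/\big(6\sqrt{\ln(16\varphi+16)}\big)$ against simultaneous deviants;*

*ii) $\frac14\exp\big((f-4)^2/2n\big)$ against late deviants.*

## 5. Examples

**Example 1.** Commuters choose among $m$ possibly overlapping routes from one origin to one destination. Link delays are Lipschitz functions of traffic shares, with slopes bounded below by a positive constant. Each commuter has his own taste for each route and his own strictly decreasing Lipschitz valuation of travel time. Let $h$ be a suitable negative multiple of the travel time on route 1. Moving traffic from route 1 to route 2 relieves the links of route 1 that are not on route 2, and leaves the shared links unchanged. The game is responsive with $\omega=1$.

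**Example 2.** Agents choose among $m$ technologies, with $u_i(b,x)=t_{ib}+k_{ib}x_b$ and $k_{ib}>0$. There may be many strict equilibria with different welfare. The game is responsive with $h(x)=x_1$ and $\omega=-1$. A population that starts locked into a substantially inferior standard leaves it in a time that does not grow with $n$, provided $f=O(\sqrt n)$.

**Example 3.** Actions are distinct quantities or effort levels, and payoffs depend on one's own action and the mean action. If the externality on users of action 1 is strictly positive for everyone, or strictly negative for everyone, take $h$ to be a multiple of the mean action.

## 6. Proof of theorem 1

We first show that the ballots contain a good candidate. We then show that any signal starts a self-sustaining cycle, and that the cycle selects a good candidate. Finally we bound the wait for the first signal.

We shall often use the following inequality. If $x,x'\in\Delta$ and $x'-x=y(e_2-e_1)+\zeta$ with $y>0$, then

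$$\omega\,[h(x')-h(x)]\ge\eta y-4\|\zeta\|.\tag{3}$$

To see this, let $y'=\min(y,x_1)$, so that $y-y'\le\|\zeta\|$. The point $x+y'(e_2-e_1)$ lies in $\Delta$ and is within $3\|\zeta\|$ of $x'$. Now apply responsiveness and the Lipschitz bound on $h$.

Set $\theta=\delta^2/4$ and $\beta=2\theta^{-2}\ln m$. Write $\sigma_i^{x,p}$ and $\psi_i(b,x)$ for $\sigma$ and $\psi$ evaluated at the true payoff vector $u_i(\cdot,x)$. Let $\bar\sigma^{x,p}$ and $\bar z(x,p,v)$ be the corresponding averages of $\sigma$ and $z$ over all players, and define

$$V(x,p)=\min_{v\in\{-\Lambda,\Lambda\}^m}\bar z(x,p,v)=\frac1n\sum_{i,b}\sigma_i^{x,p}(b)\psi_i(b,x)-\Lambda\|\bar\sigma^{x,p}-x\|.\tag{4}$$

**Lemma 1.** *The sets $X$ and $\Pi$ can be chosen, depending only on $m,L,\delta$, so that $\max_{X\times\Pi}V\ge\theta W^*-\theta^2$ in every game with $n$ sufficiently large.*

**Proof.** Let $\sigma^*$ be a best Nash equilibrium and $x^*=\frac1n\sum_i\sigma_i^*$. Against $\sigma^*_{-i}$, the expected payoff of any action $b$ is within $\alpha_n=L(\sqrt{m/n}+2/n)$ of $u_i(b,x^*)$. Hence

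$$\frac1n\sum_{i,b}\sigma_i^*(b)\psi_i(b,x^*)\ge\theta W^*-2\alpha_n.\tag{5}$$

Let $p$ minimize

$$\frac1{n\beta}\sum_i\ln\sum_be^{\beta(\psi_i(b,x^*)+p_b)}-p\cdot x^*$$

over $[-\Lambda,\Lambda]^m$. The gradient is $\bar\sigma^{x^*,p}-x^*$, so $(v-p)\cdot(\bar\sigma^{x^*,p}-x^*)\ge0$ for every $v$ in the cube. Thus $V(x^*,p)\ge\bar z(x^*,p,p)$. A log-linear choice loses at most $(\ln m)/\beta$ relative to the maximum, so

$$V(x^*,p)\ge\frac1n\sum_i\max_b[\psi_i(b,x^*)+p_b]-p\cdot x^*-\theta^2/2.$$

Replace each maximum by the average under $\sigma_i^*$. The terms in $p$ cancel, and (5) gives $V(x^*,p)\ge\theta W^*-\theta^2/2-2\alpha_n$. Finally, $V$ is Lipschitz with a constant depending only on $m,L,\beta$, so sufficiently fine grids lose at most $\theta^2/4$. $\square$

**The remaining parameters.** Below, the constants in $O(\gamma)$ depend only on $m,L,\beta$, and those in $O(P\xi)$ only on $m$. Make the following choices in order.

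1. Take $\gamma<1/10$ so small that the $O(\gamma)$ term in (8) is at most $\theta^2$.
2. Take $\ell$ so large that, with probability at least $1-\gamma$, a hopeful player draws every action in every block. Put $R=2S+10$.
3. Take $P$ so large that $S+R+2\le\delta P/4$ and $\kappa\le\gamma^2/B$. Put $\lambda=(\gamma/2)^{4P}/4$.
4. Take $\xi\in(0,\lambda]$ so small that every $O(P\xi)$ term below is less than $\eta\kappa\lambda/8$. Put $\varepsilon_0=\xi$, and require $c\le\xi$.

**Notation.** Let $x_t$ be the empirical distribution in period $t$, and let $h_t=h(x_t)$. From now on, signals, peaks and sparks refer to the sequence $(h_t)$. By their definitions, signals are at least $R$ periods apart and sparks are more than $P$ apart.

After period $2P$ no record contains a false entry. Since each $g_i$ is strictly increasing, a discontent or watchful player with a long enough record then notices exactly the signals and sparks of $(h_t)$. Every task ends within $P$ periods. Hence from period $4P$ onward, every compliant player who is not discontent is reacting to a true signal or spark.

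Generate each player's reaction in each period from an independent uniform variable, with values below $\gamma$ meaning "become discontent." Call a compliant player *passive at $t$* if he does not experiment in periods $t-4P+1,\dots,t$ and these variables are below $\gamma$ in periods $t-4P+1,\dots,t-1$. For $t\ge 4P$ these events are independent across players and have probability at least $4\lambda$. A passive player has been discontent for $3P$ periods, so he notices any signal or spark at $t$.

**Regular periods.** Attach to each period the following sums over compliant players:

- the numbers who are passive, who experiment, who take each possible reaction, and who use action 2 in a ballot;
- among those who become hopeful, the number with each action in each position of their blocks, and the number whose blocks omit some action;
- among those who become content, the number with each benchmark action $a_i$, and the sum of $\psi_i(a_i,x)$ for each $x\in X$.

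Each is a sum of at most $n$ terms in $[-1,1]$ that are independent given the history before the relevant coins are tossed. Call a period $t\ge4P$ *regular* if all these sums are within $\xi n$ of their conditional means. By Hoeffding's inequality, whatever the deviants do,

$$\Pr(t\text{ is not regular})\le C_0e^{-\xi^2n/2},\tag{6}$$

where $C_0$ is independent of $n$. In a regular period at least $\lambda n$ players are passive and at most $2\xi n$ experiment.

**Lemma 2.** *Suppose there is a signal at $t\ge4P$ and periods $t,\dots,t+P$ are regular. Then the next signal is at $t+P$, it has direction $\omega$, and at least $(1-2\gamma)n$ players notice it.*

**Proof.** Let $N\ge\lambda n$ players notice the signal at $t$. Anyone with a pending appointment has used action 1 continuously since the event that created it, so he is among them. All old appointments are therefore cancelled. The number of new appointments at $t+j$ is within $\xi n$ of $\kappa w_jN$. There is no spark in $[t,t+P]$.

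Call a period $r$ *busy* if $r-\tau\in\{1,\dots,S+1\}\cup\{P-R-1\}$ for some signal $\tau\le t$. Because signals are at least $R$ apart, any $R$ consecutive periods contain at most $S+2$ busy ones. No period $r\ge t+P-R$ is busy.

Let $t'$ be the date of the next signal, possibly infinite. Suppose that $t+2\le r\le\min(t',t+P)$ and $r$ is not busy. Then nobody is hopeful in period $r-1$ or $r$, and nobody enters or leaves the content mood between them except by experimenting. The deviants and the experimenters of this cycle number $O(P\xi)n$. Hence

$$x_r-x_{r-1}=\frac{\kappa N}{n}(w_{r-t}-w_{r-t-1})(e_2-e_1)+\zeta,\qquad\|\zeta\|=O(P\xi).\tag{7}$$

By (3) and the choice of $\xi$, the step at $r$ has the sign of $\omega(w_{r-t}-w_{r-t-1})$ whenever these weights differ.

Suppose that $t'\le t+P-R$. Since $t'\ge t+R$, the $2S+7$ steps at $t'-R+2,\dots,t'-2$ lie in the alternating part of the timetable. Two consecutive ones are not busy, and so have opposite signs. This contradicts the signal at $t'$.

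Suppose instead that $t+P-R<t'<t+P$. Then the steps at $t'-1$ and $t'$ both have sign $\omega$, which is again a contradiction.

Thus $t'\ge t+P$. By (7), the steps at $t+P-R,\dots,t+P-1$ have sign $\omega$, and the step at $t+P$ has sign $-\omega$. This is the required signal.

Every compliant player who had no appointment and did not experiment during the cycle is discontent throughout its last $R+2$ periods, so he notices the signal. There are at least $(1-\gamma-O(P\xi))n$ such players. $\square$

**Lemma 3.** *Suppose there is a spark at $t\ge4P$ and periods $t,\dots,t+R+2$ are regular. Then there is a signal in $(t,t+R+2]$.*

**Proof.** There has been no signal or other spark in the last $P$ periods, so every compliant player is discontent at $t$. At least $\lambda n$ of them notice the spark. Unless a signal intervenes, (7) holds for $r=t+2,\dots,t+R+2$ with the weights $1,2,\dots,R+1,0$. This gives a signal at $t+R+2$. $\square$

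**Lemma 4.** *Suppose there is a signal at $t-P\ge4P$ and periods $t-P,\dots,t+P$ are regular. If $n$ is sufficiently large, play is a $\delta$-efficient equilibrium in each of the periods $t+S+1,\dots,t+P-R-2$.*

**Proof.** By Lemma 2 there is a signal of direction $\omega$ at $t$, no earlier task continues beyond it, and the next signal is at $t+P$. All but $O(\gamma)n$ players become hopeful and do not experiment during the cycle.

In each period of block $x$, the empirical distribution is therefore within $O(\gamma)$ of $x$. Consequently all but $O(\gamma)n$ players have estimates $\hat u(x)$ within $O(\gamma)$ of their true payoff vectors, for every $x\in X$. The functions in (1) are bounded and Lipschitz.

Let $r$ be the period of ballot $(x,p,v)$. Watchful players contribute a share of at most $\kappa+\xi$ to action 2, and $\kappa\le\gamma^2/B$. Thus (2) gives

$$x_r=e_1+\frac{\gamma}{2ZB}\big[\bar z(x,p,v)+Z+O(\gamma)\big](e_2-e_1)+\zeta_r,\qquad\|\zeta_r\|=O(P\xi).$$

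By (3) there is a constant $K$, depending only on $m,L,\beta$, such that $\omega h_r$ ranks two ballots correctly whenever their values of $\bar z$ differ by more than $K\gamma$.

All players who use action 1 in every ballot observe exactly the same ranking, including ties. They therefore choose the same pair $(x,p)$. Moreover $V(x,p)\ge\max_{X\times\Pi}V-K\gamma$. Otherwise every ballot of a maximizing pair would rank strictly above the ballot of $(x,p)$ with the lowest $\bar z$.

Let $a$ be the profile in any of the stated periods. All but $O(\gamma)n$ players use benchmarks drawn from distributions within $O(\gamma)$ of $\sigma_i^{x,p}$. By regularity, $x(a)$ is within $O(\gamma)$ of $\bar\sigma^{x,p}$, and $\frac1n\sum_i\psi_i(a_i,x)$ is within $O(\gamma)$ of the first term on the right of (4). Since $\psi_i(b,\cdot)$ is $\Lambda$-Lipschitz, Lemma 1 yields

$$\frac1n\sum_i\psi_i(a_i,x(a))\ge\max_{X\times\Pi}V-O(\gamma)\ge\theta W^*-2\theta^2.\tag{8}$$

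The left side equals $\theta W(a)-(1-\theta)\rho$, where

$$\rho=\frac1n\sum_i\Big[\max_bu_i(b,x(a))-u_i(a_i,x(a))\Big]\ge0.$$

It follows that $W(a)\ge W^*-2\theta$ and $\rho\le(\theta+2\theta^2)/(1-\theta)\le2\theta$. One player's deviation moves $x(a)$ by at most $2/n$. The average gain from the best unilateral deviation is therefore at most $2\theta+2L/n\le\delta^2$, so at most $\delta n$ players can gain more than $\delta$. $\square$

**Lemma 5.** *There is a constant $C_1$ such that the following holds when $n$ is sufficiently large and $f/n$ sufficiently small. Given any history through a period $t\ge4P$, a signal or spark occurs within the next $T_0$ periods with probability at least $1/2$. Here $T_0=\lceil C_1(1+f/\sqrt n)\rceil$ for simultaneous deviants and $T_0=\lceil C_1\exp(C_1f^2/n)\rceil$ for late deviants.*

**Proof.** If neither event occurs in the first $P$ periods, all compliant players are discontent from then until one does occur. We may therefore consider the process in which they remain discontent forever. It suffices to find a peak in this process, since a peak at $r$ implies a signal or spark in $[r,r+P]$.

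Let $n'$ be the number of compliant players. Their actions are now independent across players and periods, and each action other than 1 has probability $\varepsilon/m$. Let $H_r$ be their vector of action counts, with mean $\bar H$. For any independent choices of actions,

$$\mathbb E\|H_r-\mathbb EH_r\|^2\le mn.\tag{9}$$

*Case 1. Late deviants.* Put $D=f+2\sqrt{mn}$ and $Y=10D/\eta$. Consider $2P+1$ consecutive periods. Require that $H_r$ be within $2\sqrt{mn}$ of $\bar H+\omega Y(e_2-e_1)$ in the middle period, and within $2\sqrt{mn}$ of $\bar H$ in the others. Whatever the deviants do, (3) shows that the middle value of $h$ then exceeds each of the others by at least $(\eta Y-8D)/n>0$. This is a peak.

By (9), each requirement outside the middle period has probability at least $1/2$. Let $E$ be the requirement in the middle period. Define a law $Q$ by moving probability $\omega Y/n'$ from action 1 to action 2 for every compliant player. This is possible when $n$ is large and $f/n$ is small, and (9) gives $Q(E)\ge1/2$. For one player, the second moment of the likelihood ratio is at most $1+2mY^2/(\varepsilon n'^2)$. The Cauchy–Schwarz inequality gives

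$$\Pr(E)\ge\tfrac14\exp\big(-2mY^2/(\varepsilon n')\big).$$

Thus the requirements hold with probability at least $\exp(-O(1+f^2/n))$. They are independent across disjoint windows, which proves this case.

*Case 2. Simultaneous deviants.* Condition on the past, on the deviants' current actions, and on which compliant players currently use each of the actions $3,\dots,m$. Except with probability $O(1/n)$, at least $n/2$ compliant players remain. The number of them on action 2 is binomial, with largest point probability $O(1/\sqrt n)$. Each additional one moves $h$ by at least $\eta/n$ in direction $\omega$. Hence for any number $y$ determined by the past and any $\alpha\ge0$,

$$\Pr\big(|h_r-y|\le\alpha/\sqrt n\ \big|\ \text{past}\big)\le C_2(\alpha+1/\sqrt n).\tag{10}$$

Fix $\alpha>0$ so that the right side is at most $1/(20P)$ for large $n$. Take $J=\lceil C_3(1+f/\sqrt n)\rceil$ consecutive blocks of $P$ periods, and let $M_j$ be the maximum of $h$ in block $j$. Each of the following has probability at least $9/10$.

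a) At least half the differences $|M_{j+1}-M_j|$ exceed $\alpha/\sqrt n$. Each fails to do so with probability at most $1/20$ by (10), and Markov's inequality applies.

b) In all these periods $\|H_r-\bar H\|\le\sqrt{10JPmn}$. This follows from (9).

c) No two of these periods within $2P$ of each other have the same value of $h$. By (10) with $\alpha=0$, the probability of such a tie is at most $2JP^2C_2/\sqrt n$. Given $C_3$, this is below $1/10$ for large $n$ and small $f/n$.

Suppose that all three hold and there is no peak. By (c), no $M_j$ exceeds both its neighbors and no two adjacent ones are equal. The sequence $(M_j)$ therefore first decreases and then increases, where either part may be empty. Its total variation is at most twice its range. By (a) and (b),

$$(J-1)\alpha\le8\big(\sqrt{10JPm}+f/\sqrt n\big).$$

This is false when $C_3$ is sufficiently large in terms of $\alpha,P,m$. So a peak occurs with probability at least $7/10$. $\square$

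We can now complete the proof of theorem 1. Let $k=\lceil\log_2(8/\delta)\rceil$ and $t\ge kT_0+7P$. By Lemma 5, with probability at least $1-\delta/8$ there is a signal or spark between $t-kT_0-3P$ and $t-3P$.

Choose $c$ small enough for Lemma 5 and so that $C_1c^2<\xi^2/4$. By (6), for large $n$ all periods from $t-kT_0-3P$ to $t+2P$ are regular with probability at least $1-\delta/8$.

When both events occur, Lemma 3 gives a signal by time $t-2P$, and Lemma 2 repeats it every $P$ periods. By Lemma 4, all but $S+R+2\le\delta P/4$ of the periods $t+1,\dots,t+P$ are spent in $\delta$-efficient equilibria.

Hence in every block of $P$ periods after time $kT_0+7P$, the expected fraction of other periods is at most $\delta/2$. The waiting time is therefore at most $\lceil2(kT_0+8P)/\delta\rceil$. This concludes the proof of theorem 1.

## 7. Proof of theorem 2

The idea is to give the players similar experiences but different ages. Whatever each of them does over time, their aggregate behavior is then nearly constant.

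Fix a horizon $T$ and a set of $f$ deviants. We use games in which $u_i(b,x)=G_i(x_2)$ for every action $b$. The $G_i$ are 1-Lipschitz and are either all strictly increasing or all strictly decreasing. Such games are responsive with $h(x)=\pm x_2$. In the increasing case it is a Nash equilibrium for everyone to use action 2, and in the decreasing case for everyone to use action 1.

**Rehearsal.** Give each player a *script* $s_{i,1},s_{i,2},\dots$ of payoffs, independently across players. Start his rule in any state and feed it the script, regardless of the actions it takes. Draw independent ages $\tau_i$ uniformly from $\{1,\dots,nT\}$. The state after $\tau_i$ steps will be his initial state.

Suppose the rehearsal continues, so that he receives $s_{i,\tau_i+t}$ in period $t$. Let $H_t$ now denote the number of compliant players on action 2, and let $\bar H=\mathbb EH_1$. Because the ages are uniform, a player's probability of using action 2 varies by at most $1/n$ over $1\le t\le T$. Thus $|\mathbb EH_t-\bar H|\le1$. The rehearsals are independent, so Hoeffding's inequality gives, for $q\ge1$,

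$$\Pr\big(|H_t-\bar H|>q\text{ for some }t\le T\big)\le2Te^{-2(q-1)^2/n}.\tag{11}$$

**Case 1. Late deviants.** Let every script be constantly $1/2$, and put $K=\lceil\bar H+f/2\rceil$. Define

$$G_i(y)=\tfrac12\pm\tfrac13(y-K/n),$$

with the plus sign exactly when $K\le n/2$. Then $W^*\ge2/3$.

Whenever $|H_t-\bar H|\le f/2-1$, the deviants can make the total number on action 2 exactly $K$. As long as they do so, every payoff is $1/2$ and actual play coincides with the rehearsal. Take $T=\lfloor\frac14\exp((f-4)^2/2n)\rfloor$. By (11), with probability at least $1/2$ none of the first $T$ periods is $\delta$-efficient.

Some realization of the initial states has the same property, so the waiting time exceeds $T$. (If $T=0$ there is nothing to prove.) This establishes (ii).

**Case 2. Simultaneous deviants.** Let $T=\lfloor\varphi/(6\sqrt{\ln(16\varphi+16)})\rfloor$, and again assume $T\ge1$. Put $q=\lceil\sqrt{n\ln(16T)/2}\,\rceil+1$. Then $q\le2\sqrt{n\ln(16T)}$, so $3qT\le f$. The probability in (11) is at most $1/8$.

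Use the increasing scripts

$$s_{i,k}=\tfrac12+\alpha(k+U_{i,k}),$$

where the $U_{i,k}$ are independent and uniform on $[0,1/2]$, and $\alpha>0$ is very small.

Suppose first that $\bar H\le n/2$. In period $t$ let $3qt$ deviants use action 2 and the others action 1. If $|H_t-\bar H|\le q$, the total number on action 2 lies in

$$I_t=[\bar H+3qt-q,\ \bar H+3qt+q].$$

These intervals are disjoint, increasing in $t$, and contained in $[0,2n/3]$. Let $\alpha'=\alpha/(32nTq)$ and define

$$G_i(k/n)=s_{i,\tau_i+t}+\alpha'(k-\min I_t)\qquad(k\in I_t,\ 1\le t\le T).$$

Interpolate linearly between the intervals, and extend with slope $1/3$ on both sides. For small $\alpha$, each $G_i$ is strictly increasing and 1-Lipschitz, takes values in $[0,1]$, and lies in $[1/2,\,1/2+1/100]$ on the intervals. Also $W^*\ge1/2+1/9$. No profile whose count lies in one of the intervals is $\delta$-efficient.

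We compare actual play in this random game with the rehearsal. Suppose that the count has been in its designated interval in every period through $t$. The variables $U_{i,\tau_i+t}$ have not yet affected any state or action. The payoff in period $t$ is therefore a fresh uniform variable on an interval of length $\alpha/2$, shifted by at most $2q\alpha'$ from its rehearsal distribution. The conditional laws of the two payoff vectors differ by at most $4nq\alpha'/\alpha=1/(8T)$ in total variation.

Couple the processes one period at a time. With probability at least $3/4$, the count lies in $I_t$ for every $t\le T$. Some realization of the game and the initial states has the same property, so the waiting time exceeds $T$.

If $\bar H>n/2$, let $f-3qt$ deviants use action 2 and make the $G_i$ decreasing in the same way. The intervals then lie in $[n/3,n]$, and the argument is unchanged. This establishes (i) and concludes the proof of theorem 2.

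Some form of responsiveness is needed even without deviants. In case 1, take $f=0$ and make $G_i$ equal to $1/2$ within $1/10$ of $\bar H/n$, with slope $\pm1/3$ elsewhere, rising toward the farther endpoint. By (11), play remains inefficient for a time exponential in $n$. Thus theorem 1 fails for every rule if the $g_i$ are only required to be weakly increasing.

## 8. Concluding remarks

In large responsive anonymous games, approximately efficient equilibria can be learned from payoffs alone at a fixed noise level, in a time independent of the population size. A small positive fraction of deviants can delay this outcome but cannot prevent it. The delay arises in getting the players into step. Once they are in step, Lemma 2 and (6) keep them there for an exponentially long time.

The constants in theorem 1 are very large, and the tolerated rates of noise and deviation are correspondingly small. The theorem identifies the dependence on $n$ and $f$, and it does not supply practical parameter values. The rule is a design for artificial agents, and it relies on exact comparisons of payoffs.

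Three questions remain open. The first is the logarithmic gap for simultaneous deviants. The second is the best waiting time when payoffs are observed with error. The third is whether the same bounds hold when players rank aggregate outcomes differently under every action, so that no common index is available.
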